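# SKEW-MMAB: The Price of Asynchrony Without Communication in Multiplayer Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiplayer bandits, players who pull the same arm collide and earn nothing. Boursier and Perchet showed that synchronized players can talk through collisions. They proposed to drop synchronization, and gave a communication-less protocol whose regret is quadratic in the inverse gap. We prove that this quadratic dependence is unavoidable in two formal models of communication-less play, even when the gap is known. In the standard one, where collisions are undetectable, we also determine the value of synchronization. If entry times differ by at most $D$, the minimax regret is $\widetilde\Theta(\sqrt T+D^{2/3})$ for any fixed numbers of arms and players $K>M\ge2$. The $\sqrt T$ rate of synchronized players thus survives up to $D\approx T^{3/4}$ and becomes $T^{2/3}$ for arbitrary entry times. If collisions must be avoided altogether, the rate is $\widetilde\Theta(\sqrt T+D)$.

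## 1 Introduction

In the stochastic multiplayer bandit problem, $M$ players repeatedly choose among $K$ arms with unknown means. Players who choose the same arm receive no reward, as happens to radios transmitting on the same channel. A central controller can achieve a regret that is logarithmic in the horizon and linear in the inverse gaps, and this is optimal [1].

Decentralization was believed to cost an additional factor $M$ [2, 12]. Boursier and Perchet [3] disproved this with SIC-MMAB, which encodes messages in collisions. The idea was later refined with and without collision sensing [8, 16]. They considered such protocols undesirable and suggested letting players enter at different times. For this dynamic setting they gave the communication-less algorithm DYN-MMAB, whose regret is logarithmic in time but quadratic in the inverse gap. Their paper has no lower bound for this setting.

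A second line of work excludes communication by making collisions undetectable. Synchronized players can then still achieve regret $\widetilde O(\sqrt T)$, without colliding [4, 5]. Liu and Sellke [11] showed that they can achieve $\widetilde O(1/\Delta)$ when the gap $\Delta$ is known, although not for all gaps at once. These algorithms all rely on a common clock.

Other forms of asynchrony include departures [6, 14] and random activations [13]. They are outside our scope: here, players enter once and stay.

We make two contributions.

**Section 2:** With undetectable collisions, we give an algorithm for players whose entry times differ by at most $D$, and a lower bound matching it in $D$ and $T$ up to logarithms. For arbitrary entry times, the regret is $\Omega(M\log(T)/\Delta^2)$ even if $\Delta$ is known.

**Section 3:** DYN-MMAB uses collisions to find out which arms are permanently occupied. We reveal this information for free and prove that a regret quadratic in the inverse gap remains necessary.

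### 1.1 Models

Let $K>M\ge2$ and $T\ge2$. Player $j$ enters at time $\tau_j$ and pulls an arm $\pi^j(t)$ at each step $t=\tau_j+1,\dots,T$. Her **age** is $t-\tau_j$. She receives
$$r^j(t)=X^j_{\pi^j(t)}(t)\,\big(1-\eta_{\pi^j(t)}(t)\big),$$
where $\eta_k(t)$ indicates that several players pull arm $k$. The samples $X^j_k(t)\in[0,1]$ are independent, with a law depending only on $k$ and mean $\mu_k$. Samples common to all players are treated in Proposition 1.

Players know $K$, $M$, $T$ and their own index $j$. They share a random seed, which we may assume contains all their randomness.

**Assumption 1 (Skew $D$).** The entry times belong to $\{0,\dots,D\}$ and are fixed in advance. The players know $D$. No player knows any entry time, including her own.

The model is **static** if $D=0$ and **dynamic** if $D=T-1$. As in [6], players are told $T$ rather than the personal horizon $T-\tau_j$ of [3], which would give them a common countdown. DYN-MMAB only needs that horizon to set its confidence levels.

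Let $\mu_{(1)}\ge\dots\ge\mu_{(K)}$ be the sorted means and $\mathbf M(t)$ the set of players present at step $t$. The regret of [3] is
$$R_T=\sum_{t=1}^T\mathbb E\Big[\sum_{k=1}^{\#\mathbf M(t)}\mu_{(k)}-\sum_{j\in\mathbf M(t)}r^j(t)\Big].$$
We write $R_T^+$ for the same sum restricted to $t>\max_j\tau_j$. It does not charge players for being unaware that the others have yet to arrive. Since $R_T^+\le R_T\le R_T^++MD$, lower bounds on $R_T^+$ also apply to $R_T$.

The **gap** is $\mu_{(M)}-\mu_{(M+1)}$, and we set $\bar\Delta=\min_{i\le M}(\mu_{(i)}-\mu_{(i+1)})$. We consider two observation settings.

**Blind:** Player $j$ observes only $X^j_{\pi^j(t)}(t)$. This is the undetectable-collision model of [11].

**Occupancy Sensing:** In addition, a player may *claim* an unclaimed arm at the end of any step. Conflicting claims go to the smallest index. A successful claimant must pull her arm until $T$. All players see the set of claimed arms.

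| Model | Reference | Regret |
|---|---|---|
| Blind, static | [5] | $\widetilde O(\sqrt T)$, no collisions |
| Blind, static, known gap $\Delta$ | [11] | $\widetilde O(1/\Delta)$ |
| Blind, dynamic, known gap $\Delta$ | **Theorem 2** | $\Omega(M\log(T)/\Delta^2)$ |
| Blind, skew $D$ | **Corollary 1** | $\widetilde\Theta(\sqrt T+D^{2/3})$ |
| No collisions allowed, skew $D$ | **Corollary 1** | $\widetilde\Theta(\sqrt T+D)$ |
| No Sensing, dynamic | DYN-MMAB [3] | $O\big(\frac{MK\log T}{\bar\Delta^2}+\frac{M^2K\log T}{\mu_{(M)}}\big)$ |
| Occupancy Sensing, dynamic | **Theorem 3** | $\Omega(\log(T)/\bar\Delta^2)$ |

*Table 1: The first five rows concern $R_T^+$ and the last two $R_T$. Tildes hide polynomials in $K$ and $\log T$. The gap-dependent lower bounds are stated for large $T$.*

## 2 Blind players: paying for the skew with collisions

A player with an unreliable clock can take over another player's arm in two ways. She can wait about $D$ steps to be sure that it has been vacated, or she can risk colliding. Our algorithm, SKEW-MMAB, uses both.

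1. In an initialization phase, players estimate all means to a precision $\kappa$, regardless of collisions. This costs about $\kappa^{-2}$.
2. They then follow a common route, moving one player at a time. The initialization lets them skip the expensive part of this route, so waiting costs about $D\kappa$.

The two costs balance at $\kappa\approx D^{-1/3}$.

### 2.1 Preliminary notation

A **configuration** assigns distinct arms to the players. Two configurations are **adjacent** if they differ for at most one player. If each player follows one of two adjacent configurations, the joint action is one of the two, so nobody collides.

For $D\ge1$, set
$$N=\lceil\log_{3/2}T\rceil,\quad L=\lceil\log_2T\rceil+1,\quad Q=(L+1)MK,\quad P=NQ,$$
$$\lambda=\tfrac12\log(2MKT^2),\quad \varepsilon=\frac1{24P},\quad \Lambda=\frac{8\lambda}{\varepsilon^2},$$
$$\beta_0=D^{-1/2},\quad d_0=\Lambda D,\quad \kappa=2D^{-1/3},\quad n_0=\lceil64\lambda/\kappa^2\rceil.$$
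The seed provides independent variables $U_1,\dots,U_N$, uniform on $[1/3,2/3]$.

### 2.2 Description of the protocol

#### 2.2.1 The route

Every vector $z\in[0,1]^K$ defines a route of $P$ **slots**, grouped into $N$ phases of $Q$ slots. Each slot carries a configuration, and consecutive configurations are adjacent. All unspecified choices are made by smallest index.

Phase $p$ starts with an interval $I_p$ of length $w_p$, with $K_p$ **active** arms, and with $M_p<K_p$ active players on distinct active arms. Initially $I_1=[0,1]$, all arms and players are active, and player $j$ is on arm $j$. Define the threshold, the set of high arms and the **margin** by
$$\theta_p=\min I_p+U_pw_p,\qquad H_p=\{k\text{ active}:z_k>\theta_p\},\qquad g_p=\min_{k\text{ active}}|z_k-\theta_p|.$$
The phase consists of $L$ tours followed by one decision. Each is padded with idle slots to length $MK$.

**Tour.** This is sequential hopping [3, 9], with one move per slot. Choose an empty active arm and go backwards from it in the cyclic order of active arms. Move each player encountered to the next active arm, which is empty at that moment. Perform this sweep $K_p$ times. Every active player then spends at least one slot on every active arm.

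**Decision.** While $H_p$ has an empty arm and some active player is outside $H_p$, move her to that arm. There are then two cases.

- If $\#H_p\le M_p$, the arms of $H_p$ are *accepted*. They and their occupants become inactive, and $I_{p+1}=I_p\cap[0,\theta_p]$.
- Otherwise, the active arms outside $H_p$ are *rejected* and become inactive, and $I_{p+1}=I_p\cap[\theta_p,1]$.

Both cases give $K_{p+1}>M_{p+1}\ge0$ and $w_{p+1}\le\frac23w_p$. Inactive players never move.

#### 2.2.2 The pace

A slot lasts $\Lambda/\beta^2$, where the **resolution** $\beta$ starts at $\beta_0$. After each tour of phase $p$, it is updated by
$$\beta\leftarrow\min\{\beta,\max\{\beta/2,\,g_p\}\}.\tag{1}$$
The choice $z=\mu$ defines the **ideal schedule**. A player uses her current empirical means in place of $z$, both in (1) and in each decision.

The number of tours is fixed, so the players never have to agree on when to stop testing. Their statistical disagreements only cause small relative errors in the durations of slots.

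#### 2.2.3 Initialization phase

On entering, player $j$ pulls every arm $n_0$ times and obtains empirical means $z^j$. Her **head start** is $x^j=x(z^j)$, where
$$x(z)=\min\Big\{P,\ \min_{p\le N}\big[(p-1)Q+(g_p(z)/\kappa-1)^+\big]\Big\}\tag{2}$$
and $g_p(z)$ is the margin along the route of $z$. We say that she **presumes** phase $p$ if $(p-1)Q<x^j$. In presumed phases she follows the route of $z^j$ and keeps $\beta=\beta_0$.

Let $s_i^j$ be the total duration of her first $i$ slots. At age $a>Kn_0$, she plays according to the slot $i$ satisfying
$$s^j_{i-1}<a-Kn_0+x^jd_0\le s^j_i.$$
In particular, she skips no part of a phase that she does not presume. Once inactive, or after slot $P$, she keeps her arm.

Random thresholds were introduced for this problem in [4]. Formula (2) adapts the nested buffer regions of [5].

#### 2.2.4 Regret bound of SKEW-MMAB

The following bound is proved in Appendix A.1.

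**Theorem 1.** *Let $D\ge1$ and $\Gamma=MK\log^2(KT)$. For every instance and all entry times satisfying Assumption 1, SKEW-MMAB has*
$$R_T^+\le c\big(\Gamma^{5/2}\sqrt T+\Gamma^5D^{2/3}\big),$$
*where $c$ is a universal constant. If the initialization is omitted ($n_0=x^j=0$), then $R_T\le c(\Gamma^{5/2}\sqrt T+\Gamma^5D)$, and with probability at least $1-1/T$ no collision occurs.*

### 2.3 Can the dependence on the skew be improved?

Theorem 2, proved in Appendix A.2, shows that every blind algorithm faces the same choice between waiting and colliding.

**Theorem 2.** *Let $2\le D\le T/2$ and $0<\Delta\le1/12$. There is a finite family of Bernoulli instances, depending only on $K,M,\Delta$ and all with gap at least $\Delta$, such that the following holds for every blind algorithm.*

*Over this family and all entry times, let $R$ be the largest value of $R_T^+$, and let $C$ be the largest expected number of collided pulls after the last entry. Then*
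$$R\ge2^{-13}D\Delta\,\exp\Big(-2^{20}\,\frac{C\Delta^2}{M}\Big)\tag{3}$$
*and*
$$R\ge2^{-22}\,\frac M{\Delta^2}\log\Big(1+\frac{D\Delta^3}M\Big).\tag{4}$$

The proof first shows that unsynchronized players cannot take turns. Each optimal arm has an owner, and the other players can only sample it by colliding.

Now suppose that two players own arms $a$ and $b$, and that a slightly worse spare arm is free. If $a$ alone drops below the spare arm, its owner should move there. The same holds for $b$. If both drop, only one of the two players may move. Someone must therefore sample an arm that she does not own, at a cost of about $\Delta^{-2}$ collisions.

Call an algorithm **collision-free** if, for all instances and entry times, it has no collision with probability at least $1-1/T$.

**Corollary 1.** *Fix $K>M\ge2$ and let $2\le D\le T/2$.*

1. *The minimax value of $R_T^+$ over blind algorithms is $\widetilde\Theta(\sqrt T+D^{2/3})$.*
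2. *Over collision-free algorithms it is $\widetilde\Theta(\sqrt T+D)$. This also holds in the Collision Sensing, Statistic Sensing and No Sensing settings of [3].*

The closest earlier lower bound is that of Liu and Sellke [11]. They obtain a $\Delta^{-2}$ regret for synchronized blind players as a price of adapting to an unknown gap. That price vanishes when the gap is known, and it leaves the minimax rate at $\sqrt T$. Theorem 2 holds for a known gap and changes the minimax exponent. Our obstruction is a discrete relative of their topological one, and it resembles arguments on memoryless task allocation [15].

In [3], players on the same arm share one sample $X_k(t)$. Blind players might use such samples to align their clocks. Appendix A.4 shows that this does not remove the quadratic dependence.

**Proposition 1.** *Suppose that $X_k^j(t)=X_k(t)$ for all $j$. Fix $K,M,\Delta$ as in Theorem 2 and take $D=\lfloor T/2\rfloor$. Every sequence of blind algorithms, indexed by $T$, satisfies*
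$$\liminf_{T\to\infty}\frac R{\log T}\ge2^{-23}\frac M{\Delta^2}.$$

## 3 Occupancy Sensing: the quadratic dependence of DYN-MMAB

A DYN-MMAB player explores, detects the arms on which others have settled, and then settles for good on the best remaining one. Collisions between explorers only enter its analysis as a common rescaling of the means. Occupancy Sensing idealizes this use of feedback: occupied arms are announced, and samples are uncorrupted. We allow any exploration rule.

### 3.1 A logarithmic lower bound

The next theorem is proved in Appendix B.

**Theorem 3.** *There are universal constants $c,c_0>0$ such that the following holds. Let $0<\Delta\le1/(4K)$ and $T\Delta^3\ge c_0$. For every algorithm in the dynamic Occupancy Sensing model, there are entry times and a Bernoulli instance with $\bar\Delta\ge\Delta$ for which*
$$R_T\ge c\,\frac{\log(T\Delta^3)}{\Delta^2}.$$

The strategy behind DYN-MMAB attains this dependence on $T$ and the gap. Each player pulls the arms in turn until her confidence intervals rank the top $M$. She then claims the best unclaimed arm until she succeeds. With probability at least $1-1/T$, this takes $O(K\log(KT)/\bar\Delta^2)$ steps per player, each costing at most $2$. The regret is thus $O(MK\log(KT)/\bar\Delta^2)$.

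### 3.2 Why exploration forces collisions

Until someone claims an arm, each player must act as if she might be alone. She therefore needs about $\log(T)/\Delta^2$ samples of each of two nearly tied arms. Two players can collect these samples cheaply only by swapping arms at the same moments. No pair of action sequences does so for most offsets between their clocks.

## 4 Conclusion

Synchronization has a value of its own when communication is impossible. For blind players, a skew $D$ costs $D^{2/3}$, and the absence of a common clock turns $1/\Delta$ into $1/\Delta^2$. Revealing which arms are occupied does not remove the quadratic dependence from the dynamic regret. Any improvement of DYN-MMAB in this respect must therefore extract more than occupancy from collisions. Our lower bounds do not restrict algorithms that do so.

The factors in $K$, $M$ and $\log T$ of Theorem 1 are not optimized. We also leave open the minimax exponent when samples are common to the players.

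## References

[1] V. Anantharam, P. Varaiya, and J. Walrand. Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, part I. *IEEE Transactions on Automatic Control*, 1987.

[2] L. Besson and E. Kaufmann. Multi-player bandits revisited. *ALT*, 2018.

[3] E. Boursier and V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.

[4] S. Bubeck and T. Budzinski. Coordination without communication: optimal regret in two players multi-armed bandits. *COLT*, 2020.

[5] S. Bubeck, T. Budzinski, and M. Sellke. Cooperative and stochastic multi-player multi-armed bandit: optimal regret with neither communication nor collisions. *COLT*, 2021.

[6] J. Fan, C. Zhao, S. Li, and S. Wang. Decentralized asynchronous multi-player bandits. arXiv:2509.25824, 2025.

[7] A. Garivier, P. Ménard, and G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019.

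[8] W. Huang, R. Combes, and C. Trinh. Towards optimal algorithms for multi-player bandits without collision sensing information. *COLT*, 2022.

[9] H. Joshi, R. Kumar, A. Yadav, and S. J. Darak. Distributed algorithm for dynamic spectrum access in infrastructure-less cognitive radio network. *IEEE WCNC*, 2018.

[10] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[11] A. Liu and M. Sellke. The Pareto frontier of instance-dependent guarantees in multi-player multi-armed bandits with no communication. *COLT*, 2022.

[12] K. Liu and Q. Zhao. Distributed learning in multi-armed bandit with multiple players. *IEEE Transactions on Signal Processing*, 2010.

[13] H. Richard, E. Boursier, and V. Perchet. Constant or logarithmic regret in asynchronous multiplayer bandits with limited communication. *AISTATS*, 2024.

[14] J. Rosenski, O. Shamir, and L. Szlak. Multi-player bandits: a musical chairs approach. *ICML*, 2016.

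[15] H.-H. Su and N. Wein. Lower bounds for dynamic distributed task allocation. *ICALP*, 2020.

[16] P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra, and A. Russo. Optimal algorithms for multiplayer multi-armed bandits. *AISTATS*, 2020.

## A Complementary material for Section 2

The *cost* of a step is its expected regret given the players' actions.

### A.1 Regret analysis of SKEW-MMAB

Let $\mathcal E$ be the event that, for all $j$, $k$ and $n\le T$, the mean of the first $n$ samples of player $j$ on arm $k$ is within $\sqrt{\lambda/n}$ of $\mu_k$. Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le2MKTe^{-2\lambda}=1/T$.

Lemmas 1 to 3 hold on $\mathcal E$. Quantities without a superscript $j$ refer to the ideal schedule. Its slot durations satisfy $d_0\le d_1\le\dots\le d_P$, and we set $s_i=d_1+\dots+d_i$.

#### A.1.1 Initialization analysis

**Lemma 1.** *For every player $j$, $|x^j-x(\mu)|\le1/8$. In the phases she presumes, her configurations and resolutions are the ideal ones.*

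*Proof.* We have $\|z^j-\mu\|_\infty\le\kappa/8$. Let $p^*$ be the first phase in which the sets $H_p$ for $z^j$ and $\mu$ differ, with $p^*=\infty$ if there is none. For $p\le p^*$, the two routes have the same threshold and active arms. Their margins thus differ by at most $\kappa/8$, and the $p$-th terms of (2) differ by at most $1/8$.

If $p^*$ is finite, then $\theta_{p^*}$ lies between $z^j_k$ and $\mu_k$ for some active arm $k$. Both margins are then at most $\kappa/8$. Both $p^*$-th terms equal $(p^*-1)Q$, so later terms do not affect either minimum. This proves the first claim.

If she presumes phase $p$, then (2) gives $g_{p'}(z^j)>\kappa$ for all $p'\le p$. Hence $p<p^*$ and $g_{p'}(\mu)\ge7\kappa/8\ge\beta_0$. The routes agree through phase $p$, and (1) leaves the ideal resolution at $\beta_0$. ∎

#### A.1.2 Following the ideal schedule

**Lemma 2.** *In every slot that she reaches while active, player $j$ uses the ideal configuration, and her resolution satisfies $|\beta^j-\beta|\le\varepsilon\beta$. Consequently, her slot durations satisfy $|d_i^j-d_i|\le3\varepsilon d_i$.*

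*Proof.* Lemma 1 covers the presumed phases. We continue by induction over tours and decisions.

Suppose she completes a tour with ideal resolution $\beta$ and slot duration $d=\Lambda/\beta^2\ge8$. She has sampled every active arm at least $(1-3\varepsilon)d-1\ge d/2$ times. Her estimates of these arms, and hence her margin $g_p^j$, have error at most
$$\sqrt{2\lambda/d}=\varepsilon\beta/2.$$
It follows that
$$\big|\max\{\beta^j/2,g_p^j\}-\max\{\beta/2,g_p\}\big|\le\varepsilon\beta/2\le\varepsilon\max\{\beta/2,g_p\}.$$
Both arguments of the minimum in (1) have relative error at most $\varepsilon$, so the minimum does too.

Suppose now that she completes the $L$-th tour of a phase. If the first $L-1$ ideal updates of this phase had all halved $\beta$, one slot of that tour would take her at least $4^{L-1}d_0/2>T$ steps. Some update therefore had $g_p>\beta/2$, and from then on $\beta\le g_p$. Her errors at the decision are at most $\varepsilon\beta/2<g_p$, so she computes $H_p$ correctly. ∎

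For slots that she does not reach while active, define $d_i^j=d_i$. This does not change her actions, since an inactive player has the same arm in all later configurations. We also append a slot $P+1$ of infinite duration carrying the last configuration.

**Lemma 3.** *At any step, the players who have finished their initialization are in at most two slots, which are consecutive. Each slot $i\le P$ is in use during at most $2d_i$ steps.*

*Proof.* At step $t$, let $v^j=t-\tau_j-Kn_0+x^jd_0$ and $v=t-Kn_0+x(\mu)d_0$. Lemmas 1 and 2 give
$$|v^j-v|\le D+d_0/8\le d_i/4,\qquad |s_i^j-s_i|\le3\varepsilon Pd_i=d_i/8.$$
So all these players have passed the end of slot $i$ if $v>s_i+3d_i/8$, and none has if $v\le s_i-3d_i/8$.

The intervals $(s_i-3d_i/8,\,s_i+3d_i/8]$ are disjoint, because $s_{i+1}-s_i=d_{i+1}\ge d_i$. The players therefore disagree about the end of at most one slot.

Finally, slot $i$ can only be in use when $s_{i-1}-3d_i/8<v\le s_i+3d_i/8$. This covers at most $7d_i/4+1\le2d_i$ steps. ∎

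#### A.1.3 Total regret

*Proof of Theorem 1.* The event $\mathcal E^c$ contributes at most $M$. Steps at which some player is initializing contribute at most $M^2Kn_0$. By Lemma 3, at every other step after the last entry, the joint action is the ideal configuration of a slot in use.

On the ideal route, accepted arms are at least as good as active arms, which are at least as good as rejected arms. The active means of phase $p$ lie in $I_p$. Every configuration of phase $p$ therefore costs at most $Mw_p$, and the last one costs at most $Mw_{p+1}$. Since $w_{N+1}\le1/T$, the final configuration contributes at most $M$ in total.

Let $q$ be the first phase with $g_q\le(P+1)\kappa$, or $q=N+1$ if there is none. By (2), $x(\mu)\ge(q-1)Q$. By Lemma 1, no slot before the last one of phase $q-1$ is used. We count that slot with phase $q$, so each phase has at most $2Q$ slots.

During phase $p$, (1) gives $\beta\ge\min\{\beta_0,g_1,\dots,g_p\}$. By Lemma 3, this phase is in use for at most
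$$4Qd_0+\sum_{p'\le p}\min\{T,\,4Q\Lambda/g_{p'}^2\}$$
steps. Since $\sum_{p\ge p'}w_p\le3w_{p'}$, phases $q,\dots,N$ cost at most
$$3M\sum_{p=1}^Nw_p\Big(4Qd_0\,\mathbf 1\{g_p\le(P+1)\kappa\}+\min\{T,\,4Q\Lambda/g_p^2\}\Big).$$

Given $U_1,\dots,U_{p-1}$, the threshold $\theta_p$ is uniform on an interval of length $w_p/3$. Hence $\mathbb E[w_p\mathbf 1\{g_p\le y\}]\le6Ky$ for all $y>0$, and
$$\mathbb E\big[w_p\min\{T,4Q\Lambda/g_p^2\}\big]\le\int_0^T6K\sqrt{4Q\Lambda/y}\,dy=24K\sqrt{Q\Lambda T}.$$
Altogether,
$$R_T^+\le2M+M^2Kn_0+72MKN\Big(Q(P+1)d_0\kappa+\sqrt{Q\Lambda T}\Big).$$
We have $MKN=O(\Gamma)$, $P=O(\Gamma)$, $Q\Lambda=O(\Gamma^3)$, $d_0\kappa=2\Lambda D^{2/3}$ and $n_0=O(\lambda D^{2/3})$. The first bound follows.

Without initialization, Lemmas 2 and 3 hold with all head starts equal to zero, so no collision occurs on $\mathcal E$. In the computation above, take $q=1$. The indicator term is replaced by a total of $12MQd_0$. The steps before the last entry add at most $MD$. ∎

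### A.2 Proof of the lower bound

We use three standard facts [10, Chapters 14 and 15].

- For any event $E$, $\mathbb P(E^c)+\mathbb P'(E)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ (the Bretagnolle–Huber inequality).
- If two Bernoulli instances $\nu,\nu'$ differ only on arm $k$, the divergence between the laws of one player's history is $\mathrm{kl}(\nu_k,\nu'_k)$ times her expected number of pulls of $k$ under $\nu$.
- The Bernoulli divergence satisfies $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.

#### A.2.1 The instances

In the base instance $\mu^0$, arms $1,\dots,M$ have mean $\frac12+3\Delta$. The spare arm $M+1$ has mean $\frac12+2\Delta$, and all others have mean $\frac14$. For distinct $a,b\in[M]$, define three modifications:

- $\mu^{a,\cdot}$ lowers arm $a$ to $\frac12+\Delta$;
- $\mu^{\cdot,b}$ lowers arm $b$ to $\frac12$;
- $\mu^{a,b}$ makes both changes.

In each instance, the $M$ best arms, called *optimal*, have means at least $\frac12$, and the gap is at least $\Delta$.

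Suppose that at a step with all players present, $h$ optimal arms are not pulled by exactly one player, and $f$ players collide. Then $h-f$ players are alone on suboptimal arms, and the cost is at least
$$f/2+(h-f)\Delta\ge\max\{f/2,\,h\Delta\}.\tag{5}$$
In particular, $C\le2R$.

Let $n=\lfloor D/2\rfloor$. We use two entry schedules. In the *simultaneous* one, everybody enters at $0$. In the *random* one, $u$ is uniform on $\{0,\dots,2n-1\}$, and each player independently enters *early*, at $0$, or *late*, at $u$, with equal probabilities.

Fix the seed and an instance. The players' action sequences, indexed by age, are then independent, and their laws do not depend on the entry times. Conditionally on the seed, define:

- $\rho$, the sum of the expected regrets $R_T^+$ under the two schedules;
- $\chi$, the expected number of collided pulls after the last entry under the random schedule;
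- $T_i(k)$, the expected number of pulls of arm $k$ by player $i$ at ages $1,\dots,n$.

By (5), $\chi\le2\rho$.

#### A.2.2 Every optimal arm has an owner

**Lemma 4.** *If $\rho\le n\Delta/15$, there is a bijection $o$ from the optimal arms to the players such that, with $V(k)=\sum_{i\ne o(k)}T_i(k)$,*
$$\sum_{k\text{ optimal}}V(k)\le32\chi\qquad\text{and}\qquad T_{o(k)}(k)\ge n-7\rho/\Delta\quad\text{for every optimal }k.$$

*Proof.* Fix an optimal arm $k$. Let $y_j$ be the expected fraction of ages $s'\in(n,2n]$ at which $j$ is the only player whose age-$s'$ action is $k$. Applying (5) to the simultaneous schedule gives
$$\sum_jy_j\ge1-\frac{\rho}{n\Delta}\ge\frac12.$$
Let $o(k)$ maximize $y_j$. For every $i\ne o(k)$, we then have $\sum_{j\ne i}y_j\ge\frac14$.

Now consider the random schedule and ages $s\le n<s'\le2n$. Player $i$ collides on $k$ at age $s$ whenever the following four independent events occur:

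- $u=s'-s$, which has probability $1/(2n)$;
- $i$ is late, which has probability $\frac12$;
- her age-$s$ action is $k$;
- some other player is early and has age-$s'$ action $k$.

The probability of the last event, averaged over $s'$, is at least $\frac12\sum_{j\ne i}y_j\ge\frac18$. Different values of $s'$ give disjoint events. Summing over $s$ and $s'$, player $i$ has at least $T_i(k)/32$ collided pulls on $k$ in expectation. Summing over $k$ and $i\ne o(k)$ proves the first inequality.

By (5) for the simultaneous schedule, $\sum_iT_i(k)\ge n-\rho/\Delta$. Also $V(k)\le64\rho\le6\rho/\Delta$. This proves the second inequality. Its right-hand side exceeds $n/2$, so no player owns two arms. ∎

#### A.2.3 Four instances that cannot all be solved

*Proof of Theorem 2.* We first prove
$$R\ge2^{-11}n\Delta\exp(-2^{20}C\Delta^2/M).\tag{6}$$
This is immediate if $32R>n\Delta/15$, so assume otherwise.

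Draw the seed and an independent uniform pair of distinct arms $a,b\in[M]$. Consider the four arrows
$$\mu^0\to\mu^{a,\cdot}\to\mu^{a,b},\qquad\mu^0\to\mu^{\cdot,b}\to\mu^{a,b}.$$
For each of the four instances, Markov's inequality shows that $\rho>32R$ has probability at most $1/16$. The same holds for $\chi>16C$.

Each arrow changes one arm $k$. Given the seed and the source of the arrow, $k$ is uniform among at least $M-1\ge M/2$ optimal arms of the source. If the source has $\rho\le32R$ and $\chi\le16C$, Lemma 4 bounds the conditional mean of its $V(k)$ by $2^{10}C/M$. Then $V(k)>2^{14}C/M$ has conditional probability at most $1/16$.

These twelve bad events have total probability at most $3/4$. Fix a seed and a pair $(a,b)$ avoiding all of them.

Call an arrow *quiet* if every player keeps her arm along it, except possibly the owner of the changed arm at the source. Suppose that all four arrows are quiet. Let $A$ and $B$ be the owners of $a$ and $b$ in $\mu^0$.

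- In $\mu^{a,\cdot}$, player $B$ still owns $b$, and $A$ must own the spare arm. Lowering $b$ does not move $A$, so $A$ owns the spare arm in $\mu^{a,b}$.
- In $\mu^{\cdot,b}$, player $A$ still owns $a$, and $B$ must own the spare arm. Lowering $a$ does not move $B$, so $B$ owns the spare arm in $\mu^{a,b}$.

This is a contradiction. Hence some arrow $\nu\to\nu'$, changing an arm $k$, has a player $i$ who does not own $k$ in $\nu$ and who owns different arms in $\nu$ and $\nu'$.

Let $E$ be the event that she pulls her $\nu$-arm more than $n/2$ times in her first $n$ steps. Lemma 4 and Markov's inequality give
$$\mathbb P_\nu(E^c)\le\frac{448R}{n\Delta},\qquad\mathbb P_{\nu'}(E)\le\frac{448R}{n\Delta}.$$
The divergence between the laws of her first $n$ observations is at most
$$48\Delta^2\,T_i(k)\le48\Delta^2\,V(k)\le2^{20}C\Delta^2/M,$$
where $T_i(k)$ and $V(k)$ are taken under $\nu$. The Bretagnolle–Huber inequality now yields (6). Since $n\ge D/4$, (3) follows.

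For (4), put $y=2^{21}R\Delta^2/M$. Inequality (3) and $C\le2R$ give $ye^y\ge D\Delta^3/M$. As $e^{2y}\ge1+ye^y$, we obtain $y\ge\frac12\log(1+D\Delta^3/M)$. ∎

### A.3 Proof of Corollary 1

The upper bounds are Theorem 1. Its collision-free variant can use rewards in place of samples, so it also runs in the settings of [3].

The usual two-instance argument gives a lower bound $\Omega(\sqrt{T/M})$, even for a central controller. Take $M-1$ arms of mean $\frac34$, two arms of means $\frac12\pm\delta$ in either order, and all others of mean $\frac14$, with $\delta=1/(8\sqrt{MT})$. The divergence between the two full histories is bounded by a universal constant. Every joint action costs at least $2\delta$ in one of the two instances. Applying the Bretagnolle–Huber inequality at each step gives regret $\Omega(\delta T)$.

For the first claim, it remains to take $\Delta=D^{-1/3}/12$ in (4), which gives $R=\Omega(D^{2/3})$.

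For the second, turn a collision-free algorithm into a blind one by always reporting "no collision" and a reward equal to the sample. The two algorithms can be coupled to act identically up to and including the first collision. The blind one therefore has $C\le M$, and its regret is larger by at most $M$. With $\Delta=2^{-10}$, (3) shows that the original algorithm has worst-case regret at least $2^{-23}D/e-M$. Combining this with the $\sqrt T$ bound completes the proof. ∎

### A.4 Common samples

*Proof of Proposition 1.* Independence between players was only used in Lemma 4, so we replace that lemma. Redefine $n=\lceil T^{1/4}\rceil$, and let $u$ be uniform on $\{0,\dots,D-1\}$ in the random schedule. We may assume $32R\le\log^2T$, and thus restrict attention to seeds and instances with $\rho\le\log^2T$.

Set $m=\lceil\sqrt T\rceil$ and $\delta=T^{-1/2}\log^2T$. In this proof $O(\cdot)$ may depend on $K$ and $\Delta$. Each particular set of late players has probability $2^{-M}$, so the expected regret given that set is $O(\rho)$.

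Let $A(t)$ be the joint action at step $t$ when everybody enters at $0$. Let $B_i(u,s)$ be the action of player $i$ at age $s$ when she enters at $u$. Both are computed from the same array $(X_k(t))$.

Take $s$ uniform on $[m]$. By (5), the following hold together with probability $1-O(\delta)$:

- $A$ has no collision during $(u,u+m]$;
- $A(u+s)$ is an optimal joint action;
- for each $i$, it remains optimal when its $i$-th coordinate is replaced by $B_i(u,s)$.

Fix a value of $s$ for which this probability bound holds. Two optimal joint actions cannot differ in exactly one coordinate. Hence $A_i(u+s)=B_i(u,s)$ with probability $1-O(\delta)$.

Condition on $u$ and on the array up to time $u$. Let $q_i$ be the conditional law of $A_i(u+s)$. The law $p_i$ of $B_i(u,s)$ does not depend on this conditioning, and $\mathbb E\|q_i-p_i\|_{\mathrm{TV}}=O(\delta)$.

Until their first collision after time $u$, the players of $A$ read distinct entries of the array. They can thus be coupled, until that collision, with players who receive independent samples after $u$. The joint action of the latter at time $u+s$ has conditional law $\bigotimes_iq_i$. It follows that $\bigotimes_ip_i$ gives mass $1-O(\delta)$ to optimal joint actions.

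Under this product law, resampling one coordinate therefore changes it with probability $O(\delta)$. So each $p_i$ has an atom $h_i$ of mass $1-O(\delta)$, and $h=(h_i)_i$ is an optimal joint action for large $T$. Let player $i$ own arm $h_i$.

We have $A(u+s)=h$ with probability $1-O(\delta)$. The same holds for $A(u+s')$ for every $s'\in[n]$, since the laws of $u+s$ and $u+s'$ are within $m/D$ in total variation.

Suppose a late player pulls an early player's arm at age $s'\le n$. She then collides unless $A(u+s')\ne h$. For a given ordered pair of players, the first is late and the second early with probability $\frac14$. Thus, for large $T$,
$$\sum_kV(k)\le4\chi+O(n\delta)\le4\chi+1.$$
As before, $T_{o(k)}(k)\ge n-\rho/\Delta-V(k)$. The conclusions of Lemma 4 therefore hold with $\rho+1$ and $\chi+1$ in place of $\rho$ and $\chi$.

Section A.2.3 now gives (6) with $R+1$ and $C+1$ in place of $R$ and $C$. Taking logarithms and using $C\le2R$ and $R\le\log^2T$, we get
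$$2^{21}R\Delta^2/M\ge\big(\tfrac14-o(1)\big)\log T.\qquad∎$$

## B Complementary material for Section 3

### B.1 Auxiliary lemma

**Lemma 5.** *Let $n\ge2$. If a finite sequence contains each of the symbols $1$ and $2$ at least $n$ times, then at least $3n^2/16$ pairs of positions at distance less than $n$ carry different symbols.*

*Proof.* Count the occurrences of $1$ in each window of $n$ consecutive positions. If some count lies in $[n/4,3n/4]$, that window contains enough pairs.

Otherwise, all counts are below $n/4$ or all are above $3n/4$, since sliding the window changes the count by at most one. In the first case, each of the at least $n$ occurrences of $1$ shares a window with more than $3n/4$ positions carrying another symbol. In the second case, the same holds for the occurrences of $2$. ∎

### B.2 Regret in the dynamic setting

*Proof of Theorem 3.* Give each arm $k\ge3$ the mean $\frac14-(k-3)\Delta$. We use three Bernoulli instances, whose first two means are
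$$\nu^0:\ (\tfrac12+\Delta,\ \tfrac12),\qquad\nu^1:\ (\tfrac12-\Delta,\ \tfrac12),\qquad\nu^2:\ (\tfrac12+\Delta,\ \tfrac12+2\Delta).$$
All have $\bar\Delta\ge\Delta$. Let $R$ be the largest regret over these instances and all entry times. Put $x=T\Delta^3$ and
$$n=\Big\lfloor\frac{\log x}{2000\Delta^2}\Big\rfloor.$$
We may assume $R\le\log(x)/\Delta^2$. We take $c_0$ large enough for $n\ge2$ and for the numerical bounds below. Players $3,\dots,M$ always enter at $T-1$.

Draw in advance a list of samples for each player and arm, and use the same lists and seed for all entry times. For $j\in\{1,2\}$, let $a_j(1),a_j(2),\dots$ be the actions of player $j$ when she enters at $0$ and everybody else enters at $T-1$.

*Each player explores before claiming.* Let $h=\lfloor T/2\rfloor$. In this solo run, let $\zeta_j$ be the smaller of $h$ and the age at which she claims. Let $\psi_j$ be her claimed arm if she claims by age $h$, and her most pulled arm up to age $h$ otherwise.

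If $\psi_j$ is not the best arm, the run costs at least $\Delta\min\{T-1-h,\,h/2\}\ge\Delta T/5$. In each instance, this has probability at most
$$\frac{5R}{\Delta T}\le\frac{5\log x}x\le x^{-1/2}.$$

For $k\in\{1,2\}$, let $F$ be the event that $\psi_j=1$ and that she pulls arm $k$ fewer than $n$ times by age $\zeta_j$. This event depends on the list of arm $k$ only through its first $n$ entries. Arm $1$ is not the best in $\nu^k$, so $\mathbb P_{\nu^k}(F)\le x^{-1/2}$. Data processing and the inequality $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$ [7] give
$$\mathbb P_{\nu^0}(F)\le\frac{22n\Delta^2+\log2}{\frac12\log x}\le0.03.$$

Let $G$ be the event that, for both $j$, the sequence $a_j$ contains each of the arms $1$ and $2$ at least $n$ times by age $\zeta_j$. Then
$$\mathbb P_{\nu^0}(G)\ge1-2(x^{-1/2}+0.06)\ge\tfrac34.$$

*These explorations collide.* Work under $\nu^0$. On $G$, let $\sigma$ be the first age at which one of the two sequences contains both arms $n$ times. Then $\sigma\le\min\{\zeta_1,\zeta_2\}$.

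Let player $1$ enter at $0$ and player $2$ at $u\in\{0,\dots,n-1\}$. Both follow their solo sequences until someone claims, and nobody claims before the end of step $\sigma$. Define
$$b_u=\#\big\{1\le s\le\sigma-u:\ \{a_1(s+u),a_2(s)\}\ne\{1,2\}\big\}.$$
Each step counted by $b_u$ costs at least $\frac14$, so $\mathbb E[b_u\mathbf 1_G]\le4R$.

If $a_1(s)\ne a_1(s+u)$, then $a_2(s)$ fails to form the set $\{1,2\}$ with at least one of these two actions. If $a_2(s)\ne a_2(s+u)$, the same is true of $a_1(s+u)$. Each sequence, truncated at $\sigma$, therefore has at most $b_0+b_u$ unequal pairs at distance $u$.

Apply Lemma 5 to the sequence that defines $\sigma$. On $G$, it gives
$$\sum_{u=1}^{n-1}(b_0+b_u)\ge\frac{3n^2}{16}.$$
Taking expectations, $8nR\ge\frac34\cdot\frac{3n^2}{16}$. Hence $R\ge9n/512\ge c\log(T\Delta^3)/\Delta^2$. ∎
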